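# Sublinear-Size Viterbi Programs for Random Sequences and Small HMMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mozes, Weimann and Ziv-Ukelson use LZ78 to turn an observed sequence of length $n$ into a dynamic program that scores any $k$-state HMM in $O(k^3n/\log n)$ operations. We ask how far this can be improved when the sequence is random and both $k$ and the alphabet size $\sigma$ are fixed. We show that a sequence emitted by any fixed finite HMM has, with high probability, a branch-free $(\max,+)$ program of size $O(n^{1-\varepsilon})$ that returns its exact Viterbi probability under *every* $k$-state HMM. Here $\varepsilon>0$ is very small and depends only on $k$ and $\sigma$. Thus even an incompressible sequence can be replaced, for Viterbi scoring and training, by polynomially fewer bits. For uniformly random sequences we prove that $n^{\mu/(\mu+2)-o(1)}$ bits are necessary, where $\mu=\lfloor k/2\rfloor(\sigma-1)$. On the same sequences, branch-free programs for the forward probability, with a fixed finite set of operations and constants, cannot improve on $n/\log n$.

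**Key words:** HMM, Viterbi, dynamic programming, compression, tropical matrices

## 1 Introduction

A long observed sequence $X$ is often scored against many small Hidden Markov Models (HMMs). This happens in every run of Viterbi training, where the parameters change and $X$ does not. The Viterbi algorithm (VA) [16] spends time linear in $n=|X|$ on each model.

Mozes, Weimann and Ziv-Ukelson [13] reduce this cost by compressing $X$ once, independently of the model. The result is a fixed list of matrix products, which with LZ78 costs $O(k^3n/\log n)$ operations. The journal version [11] also treats the Four Russians method and general grammars. For fixed $k$, these methods all stop at $n/\log n$ on uniformly random sequences. The reason is that $X$ can be recovered from the dictionary and the parse, and a random $X$ needs $\Omega(n)$ bits.

Scoring, however, does not require that $X$ be recoverable. We therefore ask: how much of a random sequence must be kept in order to know its Viterbi probability under all $k$-state models at once?

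Other work on the complexity of VA lets $k$ grow. Cairo, Farina and Rizzi [3] save a factor logarithmic in $k$. Backurs and Tzamos [2] prove conditional lower bounds, one of whose hypotheses, APSP, has since been refuted [1]. For fixed $k$, Pachter and Sturmfels [14] describe the Viterbi probability under all parameters by a Newton polytope. Their bound on its number of vertices is a polynomial whose degree grows with the number of parameters. For one fixed model, the matrices of all sequences of length $n$ take only polynomially many values [5]. Closest to our question, Izhakian and Merlet [7] prove that for every $k$ there are two different words with the same $(\max,+)$ product under all assignments of $k\times k$ matrices to letters. Johnson and Tran [8] study the resulting classes of words for triangular matrices. Rewriting with one such identity saves a constant fraction of the bits of a random word. We are not aware of an earlier published sublinear bound for general $k$.

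**Our results.** Throughout, the number of states $k\ge2$ and the alphabet size $\sigma\ge2$ are constants.

1. If $X$ is emitted by a fixed finite HMM, then with high probability it has a branch-free $(\max,+)$ program of size $O(n^{1-\varepsilon})$ and depth $O(\log n)$ that is exact for all $k$-state models (Theorem 1). The emitting HMM is unknown to the construction and unrelated to the models being scored.
2. If $X$ is uniformly random, then with high probability any encoding that determines all these Viterbi probabilities has $n^{\mu/(\mu+2)-o(1)}$ bits or more, where $\mu=\lfloor k/2\rfloor(\sigma-1)$ (Theorem 2). So the saving is at most polynomial, and $\varepsilon$ must tend to $0$ as $k$ or $\sigma$ grows.
3. The program in item 1 supports an iteration of Viterbi training in $O(n^{1-\varepsilon})$ operations, without access to $X$.
4. For uniformly random $X$, the $O(n/\log n)$ bound of [13] is optimal for the forward probability among branch-free programs with a fixed finite set of operations and constants (Theorem 3).

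The programs give the probability of a most likely path and its transition and emission counts. They do not list the path. Our $\varepsilon$ is far too small for practical use, and the size bound is not claimed for worst-case sequences.

**Roadmap.** Section 2 fixes notation. Section 3 bounds the number of optimal paths that make one short detour. Section 4 uses this bound to compress blocks of stable rank, and Section 5 shows that such blocks cover almost all of a random sequence. Section 6 proves the lower bound. Section 7 treats training and the forward algorithm.

## 2 Preliminaries

Let $X=x_1\cdots x_n\in\Sigma^n$, with $|\Sigma|=\sigma$. An HMM consists of an initial distribution $v_0$, probabilities $P_{i,j}$ of moving from $j$ to $i$, and emission probabilities $e_i(a)$. As in [13], put $M^a_{i,j}=e_i(a)P_{i,j}$ and
$$M(X)=M^{x_n}\odot\cdots\odot M^{x_1},$$
where $\odot$ is the max-times product. The *Viterbi probability* $V(X)$ is the largest entry of $M(X)\odot v_0$.

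**Programs.** Let $d=\sigma k^2$, and let $\theta\in\mathbb R^d$ list the numbers $\log M^a_{i,j}$. A *program* is a sequence of instructions $\max(u,v)$ and $u+v$, whose arguments are coordinates of $\theta$, the constants $0$ and $-\infty$, or earlier results. This is the tropical circuit model of dynamic programming [9]. The *size* is the number of instructions, and the *depth* is the length of the longest chain of dependent instructions.

A *Viterbi program for $X$* outputs the entrywise logarithm $\log M(X)$ for every $\theta\in\mathbb R^d$. Zero probabilities are then covered by taking limits, and $O(k^2)$ more operations give $\log V(X)$ for any $v_0$.

**The Trellis.** The trellis of $X$ has nodes $(t,i)$ for $0\le t\le n$ and $1\le i\le k$. *Step* $t$ consists of the edges $(t-1,j)\to(t,i)$, and such an edge has type $(x_t,i,j)$. The *count vector* $\chi(\pi)\in\mathbb Z^d$ of an edge set $\pi$ records how many edges of each type it contains. The weight of $\pi$ is $\theta\cdot\chi(\pi)$. A *block* is an interval of steps, and a path *crosses* a block if it runs from the block's first time to its last.

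Call $\theta$ *generic* if its coordinates are linearly independent over $\mathbb Q$. Generic vectors are dense, so it suffices to check a program on them. For generic $\theta$, equal weights imply equal count vectors.

To break the remaining ties, number the edges by step and then by $(i,j)$, and give edge number $h$ a secondary weight $2^{-h}$. "Heavier" refers to the weight first and to the sum of secondary weights second. Of two different edge sets, one is then strictly heavier. The tie-breaking is additive, independent of $\theta$, and invariant under shifts in time.

A path is *$\theta$-optimal* if it is the heaviest path between its end nodes. It is *optimal* if it is $\theta$-optimal for some generic $\theta$.

**Observation 1.** *Subpaths of $\theta$-optimal paths are $\theta$-optimal. Two $\theta$-optimal paths with two common nodes coincide between those nodes.*

Two generic vectors are in the same *$\ell$-class* if their inner products with $z$ have the same sign for every $z\in\mathbb Z^d$ with $\|z\|_\infty\le\ell$. Put $D=d^2$. Since $N$ hyperplanes cut $\mathbb R^d$ into at most $(N+1)^d$ cells, we have the following.

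**Observation 2.** *There are $O(\ell^D)$ $\ell$-classes. Vectors in the same $\ell$-class agree on every comparison between two sets of at most $\ell$ edges.*

## 3 Exploiting Convex Position

The count vectors of the optimal paths between two nodes are in convex position: each is a vertex of their convex hull. We first show that a slowly moving sequence of lattice points has few points in convex position. The proof adapts Szemerédi's cube lemma [15]. Put
$$c=(2d+2)^{-(d+1)}.$$

**Lemma 1.** *Suppose $m^c\ge11$. Let $Y\subset\mathbb Z^d$ be a finite set in convex position, and let $\tau:Y\to[0,m]$ satisfy*
$$\|y-y'\|_\infty\le|\tau(y)-\tau(y')|+m^c\qquad\text{for all }y,y'\in Y.$$
*Then $|Y|<m^{1-c}$.*

*Proof.* Suppose otherwise. Put $A_i=m^{c(2d+2)^i}$, so that $A_0=m^c$ and $A_{d+1}=m$. We construct sets $Y=Y_0\supseteq\cdots\supseteq Y_{d+1}$ with $|Y_i|\ge m/A_i$.

Let $i\le d$. Then $|Y_i|\ge\sqrt m\ge4$. Sort $Y_i$ by $\tau$. Fewer than $m/(4A_i)\le|Y_i|/4$ consecutive pairs have a time gap above $4A_i$. So at least $|Y_i|/2$ consecutive pairs differ by a nonzero vector of norm at most $5A_i$. There are at most $(11A_i)^d\le A_i^{2d}$ such vectors. Let $\delta_{i+1}$ be the most frequent, and put
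$$Y_{i+1}=\{y\in Y_i:\ y+\delta_{i+1}\in Y_i\}.$$
Then $|Y_{i+1}|\ge m/(2A_i^{2d+1})\ge m/A_{i+1}$.

Take $y\in Y_{d+1}$. By construction, $y+\sum_{i\in I}\delta_i\in Y$ for every $I\subseteq\{1,\dots,d+1\}$. Choose a nontrivial dependence $\sum_i\lambda_i\delta_i=0$, and let $I=\{i:\lambda_i>0\}$. The point $z=y+\sum_{i\in I}\delta_i$ is the unique maximizer on $Y$ of some linear function $\phi$. For $i\in I$ we have $z-\delta_i\in Y$, so $\phi(\delta_i)>0$. For $i\notin I$ we have $z+\delta_i\in Y$, so $\phi(\delta_i)<0$. Hence $\sum_i\lambda_i\phi(\delta_i)>0$, a contradiction. □

**Definition 1 (Tracks and Shortcuts).** *Let $T$ be a set of node-disjoint paths crossing a block. We call them* tracks. *A* deviation *of a path is an edge of it that belongs to no track. An* $m$-shortcut *is an optimal path in the block, of length $m$ or $2m$, whose deviations all lie within $m^c$ consecutive steps.*

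**Lemma 2.** *Fix $T$, and suppose $m^c\ge11$. Fewer than $(2m)^{1-c}$ $m$-shortcuts join any two given nodes.*

*Proof.* Different optimal paths between the two nodes have different count vectors, because tie-breaking does not depend on $\theta$. Each of these vectors is the unique maximizer of some generic $\theta$, so they are in convex position.

Measure time from the first node. Assign to each shortcut a time $t\in[0,2m]$ such that its deviations lie between times $t$ and $t+m^c$. The tracks are node-disjoint, so a stretch without deviations follows a single track and is determined by either of its ends. Two shortcuts with times $t\le t'$ therefore agree before time $t$ and after time $t'+m^c$. Their count vectors differ by at most $t'-t+m^c$ in each coordinate. Now apply Lemma 1 with $2m$ in place of $m$. □

## 4 Acceleration via Stable Blocks

In this section we build a small program for a block, which is exact whenever the block has the same rank as its parts.

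Merging of optimal paths underlies the construction of infinite Viterbi alignments [10] and the rank-convergence method for parallel decoding [12]. Those works treat one model at a time and rely on paths merging into one. We must cover all models, including those in which several paths stay apart. Arguing by rank is also the idea behind the identities of [7], which concern powers of matrices.

**Definition 2 (Stable Block).** *For generic $\theta$, the* $\theta$-rank *of a block is the largest number of node-disjoint $\theta$-optimal paths crossing it. Let $B$ be divided into* children *of length $\ell$. We call $B$* $\theta$-stable *if every child has the same $\theta$-rank as $B$.*

The rank lies between $1$ and $k$. It depends only on the letters of $B$ and the $|B|$-class of $\theta$. By Observation 1, it is at most the rank of any child.

The next lemma shows that one set of tracks serves a whole class of models, even when the block is much longer than the paths that the class determines. Put
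$$\Lambda=2k(k+1)\ell+1,\qquad K=2\cdot k!+k+1.$$

**Lemma 3.** *Let $\theta$ and $\theta'$ be in the same $k\Lambda$-class, and let $B$ be stable for both. Let $T$ be a largest set of node-disjoint $\theta$-optimal paths crossing $B$. For every $\theta'$-optimal path crossing $B$, the deviations from $T$ can be covered by $K$ intervals of at most $\Lambda$ steps each.*

*Proof.* The children have the same rank under $\theta$ and $\theta'$, so $B$ has the same rank $r$ under both. Let $T'$ be a set of $r$ node-disjoint $\theta'$-optimal paths crossing $B$.

*Claim.* For any $\theta$-optimal path within $B$, the deviations from $T$ lie in at most $r+1$ intervals of at most $2\ell$ steps. The same holds for $\theta'$ and $T'$.

By Observation 1, the path meets each track in a contiguous subpath, possibly empty or a single node. Before, between and after these subpaths lie at most $r+1$ pieces whose interior nodes avoid all tracks. A piece with more than $2\ell$ edges has at least $2\ell$ consecutive interior nodes, and these span an entire child. That child would be crossed by $r+1$ disjoint $\theta$-optimal paths, contrary to stability. This proves the claim.

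Call a step *irregular* if $T$ and $T'$ use different sets of edges in it. A *zone* is a maximal interval of irregular steps. We bound the length and the number of zones.

On any $\Lambda$ consecutive steps, each path of $T'$ is also $\theta$-optimal, by Observation 2. By the claim, these paths have at most $2\ell r(r+1)<\Lambda$ deviations from $T$ there in total. Every irregular step contains such a deviation. Hence every zone has fewer than $\Lambda$ steps.

Consider a zone that touches neither end of $B$. The steps just before and after it are regular. So $T$ and $T'$ occupy the same nodes at the start of the zone, and also at its end. Following $T'$ through the zone therefore defines a permutation of the tracks of $T$. Moreover, one of the two edge sets in the zone is strictly heavier than the other. Each has fewer than $k\Lambda$ edges, so $\theta$ and $\theta'$ agree on which.

Suppose $T'$ is heavier in $k!$ such zones. List them in time order. Two of the $k!+1$ prefix products of their permutations are equal, so some nonempty consecutive sublist composes to the identity. In the zones of this sublist, replace the edges of $T$ by those of $T'$. We obtain $r$ paths with the same pairs of end nodes as the tracks of $T$, and their union is strictly heavier under $\theta$. This contradicts the $\theta$-optimality of the tracks.

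By symmetry, $T$ is also heavier in fewer than $k!$ such zones. Including the zones at the two ends, there are at most $2\cdot k!$ zones.

Finally, a deviation from $T$ either lies in a zone or is also a deviation from $T'$. The claim, applied to $\theta'$, covers the latter by at most $k+1$ further intervals. □

To cut such a path into shortcuts we use several scales. Put
$$m_0=\ell^D,\qquad m_j=m_{j-1}^{2/c}\quad(1\le j\le K),\qquad b=D(2/c)^K.$$
Then $b\ge D+3$ is an integer depending only on $k$ and $\sigma$, and every $m_j$ divides $m_K=\ell^b$.

Call a program for a block *sound* if each output entry, once $+$ is distributed over $\max$, is a maximum of weights of paths crossing the block between the corresponding states. An empty maximum is $-\infty$. A sound program never overestimates.

**Lemma 4.** *Let $\ell$ be sufficiently large, and let $B$ have length $\ell^b$, with children of length $\ell$. There is a sound program of size $O(|B|/\ell)$ and depth $O(\log\ell)$ whose output $N(B)$ equals $\log M(B)$ whenever $\theta$ is generic and $B$ is $\theta$-stable.*

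*Proof.* From each $k\Lambda$-class that contains a vector for which $B$ is stable, choose one such vector, and choose tracks $T$ for it as in Lemma 3. For each chosen $T$ and each $1\le j\le K$, form a directed multigraph $G_{T,j}$. Its vertices are the nodes of $B$ whose times, measured from the start of $B$, are multiples of $m_j$. Its edges are all the $m_j$-shortcuts between these nodes. Each entry of $N(B)$ is the largest weight of a path between the corresponding end nodes in any of these graphs.

*Exactness.* Let $B$ be $\theta$-stable, let $T$ be the tracks chosen for the class of $\theta$, and let $\pi$ be a $\theta$-optimal path crossing $B$. For large $\ell$ we have $m_0\ge\max(\Lambda,3K,11)$.

Consider the differences between the step numbers of consecutive deviations of $\pi$. By Lemma 3, at most $K-1$ of them exceed $m_0$. So for some $1\le j\le K$, none lies in $(2m_{j-1},2m_j]$. Split the deviations into *clusters* at the differences greater than $2m_j$. The span of a cluster consists of parts of the $K$ covering intervals and at most $K-1$ stretches between them, each shorter than $2m_{j-1}$. Its length is therefore at most
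$$K\Lambda+2Km_{j-1}\le m_{j-1}^2=m_j^c.$$

Cut $\pi$ at every multiple of $m_j$, except where the cut would split a cluster. Clusters span fewer than $m_j$ steps and are more than $2m_j$ apart, so no two consecutive cuts are skipped. Each piece thus has length $m_j$ or $2m_j$ and meets at most one cluster. It is $\theta$-optimal, so it is an $m_j$-shortcut. Hence $\pi$ is represented in $G_{T,j}$.

*Size and depth.* By Lemma 2, $G_{T,j}$ has $O(|B|/m_j^c)=O(|B|/\ell^{2D})$ vertices and edges. There are $O(\ell^D)$ graphs. The weight of a shortcut is computed from its count vector by repeated doubling, with $O(\log\ell)$ additions.

Every edge advances one or two layers. After taking maxima over parallel edges, the heaviest paths in $G_{T,j}$ are therefore given by a $(\max,+)$ product of $|B|/m_j$ matrices of order $2k$, which act on the values of two consecutive layers. Evaluate all products and maxima by balanced trees. The program is sound, has depth $O(\log\ell)$, and has size $O(|B|\ell^{-D}\log\ell)=O(|B|/\ell)$. □

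## 5 Acceleration on Random Sequences

In this section we obtain the polynomial speedup. A *source* is any fixed HMM over $\Sigma$ with finitely many states. It may have more than $k$ states, and it may be periodic or reducible. Independent identically distributed letters and finite-order Markov chains are special cases.

**Theorem 1.** *Fix $k,\sigma\ge2$ and $\eta>0$. There are $\varepsilon=\varepsilon(k,\sigma,\eta)>0$ and a deterministic algorithm that, given any $X\in\Sigma^n$, builds in time $O(n^{1+\eta})$ a Viterbi program for $X$ of depth $O(\log n)$. If $X$ consists of the first $n$ letters emitted by a fixed source, the program has size $O(n^{1-\varepsilon})$ with probability $1-O(n^{-\varepsilon})$. The constants hidden in the last two bounds may depend on the source.*

Let $\alpha>0$ be a small constant. Choose $L=\Theta(n^\alpha)$ to be a multiple of $\lfloor\log\log n\rfloor!$, so that every fixed integer divides $L$ once $n$ is large. Put $\ell_1=L$, $\ell_{i+1}=\ell_i^b$ and $\ell_*=\ell_{2k+1}$. We take $\alpha$ small enough that $\ell_*\le\sqrt n$. The construction has four steps.

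(I) *Parsing:* cut $X$ into blocks of length $\ell_*$, leaving fewer than $\ell_*$ letters at the end. These blocks have level $2k+1$. Recursively cut each block of level $i+1\ge2$ into children of level $i$ and length $\ell_i$.

(II) *Encoding:* for each block $B$ of level at least $2$, build the program $N(B)$ of Lemma 4.

(III) *Exceptions:* call a block of level $1$ *bad* if, for some generic $\theta$, none of its proper ancestors is $\theta$-stable. For a bad block, compute $Q(B)=\log M(B)$ directly. For every other block of level $1$, set all entries of $Q(B)$ to $-\infty$.

(IV) *Propagation:* for $B$ of level at least $2$, let $Q(B)$ be the entrywise maximum of $N(B)$ and the $(\max,+)$ product of the matrices $Q$ of its children. Output the product of the top-level matrices and those of the leftover letters.

**Lemma 5.** *For every $X$, this is a Viterbi program for $X$.*

*Proof.* All the programs $Q(B)$ are sound. Fix a generic $\theta$. We show by induction on the level that $Q(B)$ is exact whenever no proper ancestor of $B$ is $\theta$-stable. At level $1$, such a block is bad and is computed directly. At a higher level, either $B$ is $\theta$-stable and $N(B)$ is exact, or the induction hypothesis applies to all its children. Top-level blocks have no proper ancestors, so their matrices are exact. □

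It remains to show that bad blocks are rare. At a given scale, a low rank is either so unlikely that a union bound over all classes excludes it, or so likely that it occurs inside every block of the next scale.

**Lemma 6.** *Let $X$ be emitted by a fixed source. Each block of level $1$ outside the first top-level block is bad with probability $O(1/L)$.*

*Proof.* Let the source have $q$ states. Its hidden chain, observed every $q!$ steps, has only aperiodic recurrent classes. So there is $\beta>0$ such that, for every large multiple $\ell$ of $q!$, the $\ell$-step transition probability between any two states of one such class is at least $\beta$.

Except with probability $e^{-\Omega(L)}$, the hidden state at time $\ell_*$ is recurrent. Condition on that state, and let $C$ be its recurrent class in the $q!$-step chain. At every later block boundary the hidden state is in $C$. From now on we consider only blocks after time $\ell_*$.

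For generic $\theta$, let $\rho_i(\theta)$ be the least $r$ with the following property: for some $s\in C$, the next $\ell_i$ letters emitted after state $s$ have $\theta$-rank at most $r$ with probability at least $\ell_i^{-D-1}$. Then $1\le\rho_i(\theta)\le k$, and $\rho_i(\theta)$ depends only on the $\ell_i$-class of $\theta$. We use two estimates.

(a) *With probability $1-O(1/L)$, a given block of level $i$ has $\theta$-rank at least $\rho_i(\theta)$ for all generic $\theta$.* For each of the $O(\ell_i^D)$ classes, the probability of a smaller rank is below $\ell_i^{-D-1}$, whatever the hidden state at the start of the block.

(b) *With probability $1-e^{-\Omega(L)}$, a given block of level $i+1$ has $\theta$-rank at most $\rho_i(\theta)$ for all generic $\theta$.* Fix an $\ell_i$-class, and group the children into consecutive pairs. Condition on everything before a pair. With probability at least $\beta$, its first child ends in the state $s$ from the definition of $\rho_i$. Its second child then has rank at most $\rho_i$ with probability at least $\ell_i^{-D-1}$. One such child suffices. Since $b\ge D+3$, the failure probability summed over all classes is
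$$O(\ell_i^D)\,\bigl(1-\beta\ell_i^{-D-1}\bigr)^{\lfloor\ell_i^{b-1}/2\rfloor}=e^{-\Omega(L)}.$$

Fix a block of level $1$. With probability $1-O(1/L)$, the event in (a) holds for its $2k$ proper ancestors, and the event in (b) holds for all blocks of level at least $2$. Suppose so, and take any generic $\theta$.

The $k+1$ integers $\rho_1(\theta),\rho_3(\theta),\dots,\rho_{2k+1}(\theta)$ cannot be strictly decreasing. Hence $\rho_{i+2}(\theta)\ge\rho_i(\theta)$ for some $i$. Let $B$ be the ancestor of level $i+2$. For each child $B'$ of $B$,
$$\operatorname{rank}_\theta B'\le\rho_i(\theta)\le\rho_{i+2}(\theta)\le\operatorname{rank}_\theta B\le\operatorname{rank}_\theta B'.$$
So $B$ is $\theta$-stable. As $\theta$ was arbitrary, the fixed block is not bad. □

**Time and Space Complexity Analysis.** Steps II and IV use $O(n/\ell_i)$ instructions at level $i+1$. Each bad block uses $O(L)$ instructions, and the leftover letters use $O(\ell_*)$. By Lemma 6, the expected size is $O(n/L+\ell_*)=O(n^{1-\alpha})$. Markov's inequality gives the size bound with $\varepsilon=\alpha/2$. There are constantly many levels, so balanced products give depth $O(\log n)$.

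Every choice in the construction concerns a single top-level block and depends on $\theta$ only through its $k\ell_*$-class. The dimension is fixed, so we can list a rational interior point of each cell of the corresponding hyperplane arrangement in time polynomial in $\ell_*$ [6]. Such a point makes all the relevant comparisons as the generic vectors in its cell do. For each point, dynamic programming finds the optimal paths within the block. Ranks, tracks, shortcuts and bad blocks are then found by inspection. The total time is $n\,\ell_*^{O(1)}$, which is $O(n^{1+\eta})$ for small $\alpha$. This completes the proof of Theorem 1. □

A program of size $s$ can be written in $O(s\log s)$ bits. Applying the theorem to uniform letters gives the following strengthening of the existence theorem of [7].

**Corollary 1.** *Fix $k,\sigma\ge2$. Call two words equivalent if they have the same $(\max,+)$ product under every assignment of $k\times k$ matrices to letters. For some $\varepsilon>0$, all but an $O(n^{-\varepsilon})$ fraction of $\Sigma^n$ lies in $2^{O(n^{1-\varepsilon}\log n)}$ equivalence classes.*

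## 6 A Lower Bound

In this section we show that no method can shrink a uniformly random sequence by more than a polynomial factor. A *summary scheme* maps each $X\in\Sigma^n$ to a bit string that determines $V(X)$ for every $k$-state HMM, with any initial distribution. We place no restriction on computation time.

**Theorem 2.** *Fix $k,\sigma\ge2$, and let $\mu=\lfloor k/2\rfloor(\sigma-1)$. Under any summary scheme, a uniformly random $X\in\Sigma^n$ has a summary of at least $n^{\mu/(\mu+2)-o(1)}$ bits with probability $1-o(1)$. The same bound holds for the size of its smallest Viterbi program.*

For the model sizes in the CpG example of [13], namely $\sigma=4$ with $k=2$ or $k=8$, the exponents are $3/5$ and $6/7$. The proof varies the penalty in a maximum-scoring segment problem, a dependence studied by Csűrös [4]. The breakpoints of the optimal score reveal the exact scores of many long segments.

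*Proof.* Let $p=\lfloor k/2\rfloor$, and fix a letter $a_0$. Choose $w_j(a)\in[-1,1]$, for $j\in\mathbb Z_p$ and $a\in\Sigma$, such that $\sum_aw_j(a)=0$ for each $j$ and the $\mu$ numbers $w_j(a)$ with $a\ne a_0$ are linearly independent over $\mathbb Q$. Put $\xi_t=w_{t\bmod p}(x_t)$ and $S_t=\xi_1+\dots+\xi_t$. For $\gamma>0$ define
$$f_X(\gamma)=\max_{z}\Bigl(\sum_{t=1}^nz_t\xi_t-\frac\gamma2\,\bigl|\{t:z_t\ne z_{t-1}\}\bigr|\Bigr),$$
where $z_0=0$ and $z_1,\dots,z_n\in\{0,1\}$. We call a change in $z$ a *switch*. The function $f_X$ is convex and piecewise linear.

*A summary determines $f_X$.* For small $\lambda>0$, take the HMM with states $(j,z)\in\mathbb Z_p\times\{0,1\}$ that starts in $(0,0)$. From $(j,z)$ it moves to $(j+1,z)$ with probability $(1+\lambda\gamma/4)/2$, and otherwise to $(j+1,1-z)$. State $(j,z)$ emits $a$ with probability $(1+\lambda zw_j(a))/\sigma$. If $k$ is odd, add an unreachable state. Expanding each path probability to first order in $\lambda$ gives
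$$f_X(\gamma)=\lim_{\lambda\downarrow0}\frac{\ln\bigl((2\sigma)^nV(X)\bigr)}{\lambda}-\frac{n\gamma}4 .$$

In this proof, let $L=\Theta\bigl((n\ln^2n)^{2/(\mu+2)}\bigr)$ be a multiple of $p$. Let $\Gamma_X$ be the set of breakpoints of $f_X$ greater than $\sqrt L$. A summary determines $\Gamma_X$.

*There are few large breakpoints.* The slopes of $f_X$ are nonpositive multiples of $1/2$. So $|\Gamma_X|$ is at most the number of switches in an optimal $z$ for $\gamma=\sqrt L$. Every run of ones in this $z$, except possibly one ending at $n$, has sum at least $\sqrt L$, since otherwise deleting it would improve the score.

By Hoeffding's inequality and a union bound, with probability $1-O(1/n)$ every interval with sum at least $\sqrt L$ has length at least $L/(6\ln n)$. In that case
$$|\Gamma_X|\le R:=12(n/L)\ln n+1.$$

*Many blocks contribute a breakpoint.* Take $N=\lfloor n/(5L)\rfloor$ consecutive blocks of length $5L$. Within a block, measure both time and $S$ from its start. Let $\varphi$ be the piecewise linear function through
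$$(0,0),\quad(1,-10),\quad(4,-7),\quad(5,-17).$$
Call the block *good* if $|S_t/\sqrt L-\varphi(t/L)|\le1/10$ for $0\le t\le5L$. The sums of successive groups of $p$ increments are independent and identically distributed, with mean zero and positive variance. By Donsker's theorem and the full support of Brownian motion, a block is good with probability at least some constant $g>0$ when $L$ is large.

In a good block, let $h=S_t-S_s$ be the largest sum of an interval $(s,t]$. Then $2.8\sqrt L\le h\le3.2\sqrt L$ and $\varphi(t/L)-\varphi(s/L)\ge2.6$. Since $\varphi$ increases only on $[1,4]$, with slope $1$, we get $s\le1.4L$ and $t\ge3.6L$. It follows that $\varphi(s/L)\le-9.6$ and $\varphi(t/L)\ge-7.4$. Hence both $(0,s]$ and $(t,5L]$ have sum less than $-h$.

Take an optimal $z$ for $\gamma=h$. It cannot equal $1$ throughout $(0,s]$: setting it to $0$ there would gain more than $h$ and add at most two switches. The same holds for $(t,5L]$. So every run of ones that meets or is adjacent to $(s,t]$ lies strictly inside the block. Such a run has sum at most $h$ and pays $h$ for its two switches. Delete all these runs. The solution remains optimal, and it also remains optimal if we then insert the run $(s,t]$. These two optimal solutions have different numbers of switches, so $h\in\Gamma_X$.

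*The breakpoints are hard to predict.* For any block, define
$$H=\max\{S_t-S_s:\ 0\le s\le2L,\ 3L\le t\le5L\}.$$
For a good block, $H=h$. In every block, $H$ is the sum of $S_{3L}-S_{2L}$ and a quantity independent of it.

By rational independence, $S_{3L}-S_{2L}$ determines the number of occurrences of each letter in each residue class of $(2L,3L]$ modulo $p$. These numbers form $p$ independent multinomial vectors, each with largest point probability $O(L^{-(\sigma-1)/2})$. Thus $H$ takes any given value with probability $O(L^{-\mu/2})$. For a fixed set $\Gamma$ with $|\Gamma|\le R$,
$$\Pr[H\in\Gamma]=O(RL^{-\mu/2})=O(1/\ln n).$$

Call $X$ *typical* if $|\Gamma_X|\le R$ and at least $gN/2$ blocks are good. The blocks are independent, so $X$ is typical with probability $1-o(1)$. For each fixed $\Gamma$ and large $n$,
$$\Pr[X\text{ is typical and }\Gamma_X=\Gamma]\le2^N\,O(1/\ln n)^{gN/2}\le2^{-2N}.$$
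There are fewer than $2^{N+1}$ summaries of at most $N$ bits. So the probability that $X$ has such a summary is $o(1)$.

Finally, $N=n^{\mu/(\mu+2)-o(1)}$. A smallest Viterbi program, of size $s$, gives a summary of $O(s\log s)$ bits, which proves the last assertion. □

## 7 The Training Problem

### 7.1 Viterbi training

An iteration of Viterbi training needs two sets of counts from a most likely path $\pi$: the number $A_{ij}$ of transitions from $j$ to $i$, and the number $E_i(a)$ of emissions of $a$ by state $i$. Both are sums of coordinates of the count vector:
$$A_{ij}=\sum_a\chi(\pi)_{a,i,j},\qquad E_i(a)=\sum_j\chi(\pi)_{a,i,j}.$$

While evaluating the program, keep a count vector with each finite value. At a sum, add the two vectors. At a maximum, keep the vector of a largest argument. The program is sound and exact, so the vector that reaches the output belongs to a most likely path, provided $V(X)>0$.

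Under the hypotheses of Theorem 1, with high probability every iteration therefore takes $O(n^{1-\varepsilon})$ unit-cost operations, and $X$ can be discarded after preprocessing. The program is exact for all parameters simultaneously, so it does not matter that the parameters were themselves learned from $X$.

### 7.2 The forward probability

In [13], the same compression accelerates both VA and the forward algorithm, on which Baum-Welch training is built. A standard counting argument shows that the further improvement above does not carry over.

**Theorem 3.** *Fix $k,\sigma\ge2$ and a finite set of constants and bounded-arity operations. For a $1-o(1)$ fraction of the sequences $X\in\Sigma^n$, every branch-free program over these that computes the forward probability of $X$ under all $k$-state HMMs has size $\Omega(n/\log n)$.*

*Proof.* Two states suffice. Start in state $1$, stay there with probability $u$, and otherwise move to the absorbing state $2$. Let state $2$ emit uniformly, and let the emission probabilities $e_1(a)$ be distinct and positive. With $q_t=\prod_{s\le t}\sigma e_1(x_s)$, the forward probability is
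$$\sigma^{-n}\Bigl(\sum_{t=0}^{n-1}(1-u)u^tq_t+u^nq_n\Bigr)=\sigma^{-n}\Bigl(1+\sum_{t=1}^n(q_t-q_{t-1})u^t\Bigr).$$
As a polynomial in $u$, this determines every $q_t$, and hence $X$. Different sequences therefore need different programs. There are only $2^{O(s\log s)}$ programs of size at most $s$, and the bound follows. □

For fixed $k$ and $\sigma$ and uniformly random input, the LZ78 program of [13] thus has optimal size, up to a constant factor, for the forward probability. For the Viterbi probability, the optimal size lies between $n^{\mu/(\mu+2)-o(1)}$ and $O(n^{1-\varepsilon})$. We have not determined the exact exponent.
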